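\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{^\intercal}

\begin{document}

\title{Undecidability of the Usefulness of Linearized Distance Measurements in Networks with Unknown Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that do not know the correlations between their errors fuse distance measurements with consistent filters, such as Split Covariance Intersection (SCI). For one measurement, Cros et al.\ showed that a single inequality decides whether SCI can reduce the trace or the determinant of an agent's covariance bound. This paper shows that no algorithm does the same for sequences of measurements in a network. The agents are static and the distances are linearized at fixed positions. Each agent stores one estimator, which it may replace by any consistent linear fusion with one measurement. We construct a fixed network in the plane for which it is undecidable, given the initial bounds, whether some sequence of such updates improves a designated agent. The result holds for both costs, for every noise variance, in every dimension $n\ge2$, and also when only SCI is allowed. The number of measurements needed for an improvement therefore has no computable bound. If the agents may reuse their past estimators, the original inequality applies again after solving one convex program.
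\end{abstract}

\section{Introduction}

In cooperative localization, agents refine their position estimates by measuring their distances to one another. Every exchange correlates their errors, and a large network cannot track these correlations. Each agent then maintains an upper bound on its error covariance, and updates it by a rule that is valid whatever the correlations are. The standard rules are Covariance Intersection (CI) \cite{ju97} and Split Covariance Intersection (SCI) \cite{ju01}. Their optimality among linear fusions of two estimates is established in \cite{rein,cros25,trumpf}.

Under such rules a measurement may be useless. Cros, Amblard, Prieur and Da Rocha \cite{cros23} proved that, with SCI, a distance benefits at most one of its two agents. They also gave an exact test of usefulness for the trace and for the determinant, which can be evaluated before measuring. In a network, however, an agent that cannot be helped now may be helped after its neighbors have made measurements of their own. Deciding this is a scheduling problem. Earlier work on scheduling optimizes measurement rates by convex programming \cite{mour}, approximates the NP-hard selection of a limited number of measurements \cite{yan}, or chooses ranging partners for CI heuristically \cite{qura}. We know of no hardness result for the case where measurements are free and unlimited, and any improvement counts.

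Our main contribution is that this case is undecidable, for static agents that store one estimator each and fuse linearized distances one at a time by consistent linear filters. The graph and the positions are fixed once and for all, and only the initial bounds of $21$ agents vary. Hence the test of \cite{cros23} has no extension to sequences of measurements in this model. Our second contribution locates the cause: the test does extend when the agents keep their past estimators.

The proof starts from the classical encoding of Post's correspondence problem by matrix products \cite{blon,rote}. The new part is to make a network compute these products and nothing better. The network has no dynamics and no clock, its links work in both directions, and the fusion weights vary continuously. One ingredient, a lock that must be held by one of the two ends of a link, is inspired by the constraint logic of Hearn and Demaine \cite{hearn}.

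Section~\ref{s:problem} states the problem. Section~\ref{s:circuits} shows how distance measurements compute, and Section~\ref{s:useful} proves the two theorems. Section~\ref{s:discussion} discusses their scope, and Section~\ref{s:end} lists open questions.

\bigbreak
\textbf{Notation.} The symbol $\preceq$ denotes the Loewner order and $\|\cdot\|$ the Euclidean norm. The ellipsoid of $P\succ0$ is $\mathcal E_P=\{\xi \mid \xi\T P^{-1}\xi\le1\}$. The maximum of $a\T\xi$ over $\mathcal E_P$ is $(a\T Pa)^{1/2}$. The vector of ones is $\mathbf 1$.

\section{Problem statement}\label{s:problem}

A \emph{network} is a finite undirected graph whose vertices, the agents, have distinct nominal positions in $\mathbb Q^n$. Each agent $X$ stores an unbiased estimate $\hat x_X$ of its position $x_X$ and a bound $P_X\succ0$ on the covariance of its error $\tilde x_X=x_X-\hat x_X$. Two linked agents $X$ and $B$ can measure their distance at will. The measurement is linearized at the nominal positions:
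\[
z=u\T(x_X-x_B)+\tilde z .
\]
Here $u$ is the unit vector of the link, and $\tilde z$ is a fresh, independent, centered noise of variance $\sigma_m^2\ge0$. We write $\sigma_B^2=u\T P_Bu$.

\begin{definition}
An \emph{update} of $X$ with a neighbor $B$, the \emph{helper}, replaces $(\hat x_X,P_X)$ by a consistent linear filter in the sense of \cite{cros23}. The new estimate is $\hat x_X+w[z-u\T(\hat x_X-\hat x_B)]$ for a deterministic gain $w$. The new bound $P_F$ dominates the covariance of
\[
(I-wu\T)\tilde x_X+wu\T\tilde x_B-w\tilde z
\]
for every joint covariance of $(\tilde x_X,\tilde x_B)$ whose diagonal blocks are dominated by $P_X$ and $P_B$.
\end{definition}

The \emph{SCI updates} of \cite{cros23} are the updates that give
\begin{equation}\label{e:sci}
P_F^{-1}=(1-\omega)P_X^{-1}+\omega\frac{uu\T}{\sigma_B^2+\omega\sigma_m^2},\qquad 0\le\omega<1 .
\end{equation}
Throughout, the cost $J$ is the trace or the determinant. Let $\sigma_A^2=u\T P_Au$ and $r_A=\|P_Au\|^2/(\sigma_A^2\tr P_A)$. By \cite[Theorems 2 and 3]{cros23}, some SCI update of $A$ with helper $B$ reduces $J(P_A)$ if and only if
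\begin{equation}\label{e:test}
\sigma_B^2<r_A\sigma_A^2\quad\text{(trace)},\qquad \sigma_B^2<\sigma_A^2/n\quad\text{(determinant)}.
\end{equation}
Such a filter is called \emph{pertinent} there. We use the same word for sequences.

\begin{definition}
A \emph{schedule} is a finite sequence of updates. It is \emph{pertinent} for $A$ if the final value of $J(P_A)$ is smaller than its initial value.
\end{definition}

The individual updates of a schedule need not be pertinent.

\begin{problem}\label{p:main}
Given a network, an agent $A$ and rational initial bounds, decide whether there is a pertinent schedule for $A$.
\end{problem}

\section{Computing with distance measurements}\label{s:circuits}

The first lemma says that no update is better than noiseless CI. It is essentially known \cite[Theorem 5]{trumpf}, and we include a short proof.

\begin{lemma}\label{l:ci}
Every update satisfies $P_F\succ0$ and, for some $\omega\in[0,1]$,
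\[
P_F^{-1}\preceq(1-\omega)P_X^{-1}+\omega\,uu\T/\sigma_B^2 .
\]
In particular, $\mathcal E_{P_F}$ contains the intersection of $\mathcal E_{P_X}$ with the strip $|u\T\xi|\le\sigma_B$.
\end{lemma}
\begin{proof}
Let $e(y,t)=(I-wu\T)P_X^{1/2}y+t\sigma_Bw$, so that $e(P_X^{-1/2}\xi,\,u\T\xi/\sigma_B)=\xi$. For $\|y\|\le1$, the rank-one joint covariance generated by $(P_X^{1/2}y,\,P_Bu/\sigma_B)$ is admissible. Hence $P_F\succeq e(y,1)e(y,1)\T$. These vectors span $\mathbb R^n$, so $P_F\succ0$, and $e(y,1)\T P_F^{-1}e(y,1)\le1$ on the unit ball. The S-lemma \cite{polik} gives $\omega\le1$ such that
\[
e(y,t)\T P_F^{-1}e(y,t)\le(1-\omega)\|y\|^2+\omega t^2
\]
for $t=1$ and all $y$, and thus for all $(y,t)$ by homogeneity and continuity. Taking $y=0$ shows that $\omega\ge0$. Taking $(y,t)=(P_X^{-1/2}\xi,\,u\T\xi/\sigma_B)$ gives the claim.
\end{proof}

Numbers will be encoded by standard deviations along links.

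\begin{definition}
A \emph{circuit} is a network contained in the plane $\Pi=\mathbb R^2\times\{0\}$, with the following structure. The links are partitioned into \emph{buses}, and each bus $b$ has a nonzero rational vector $a_b$ parallel to its links. The buses of each agent are partitioned into \emph{cells} of two kinds. A \emph{latch} has one bus. A \emph{gate} has two inputs $b_1,b_2$ and an output $b_3$, where $a_{b_1},a_{b_2}$ are independent and
\[
a_{b_3}=\lambda a_{b_1}+(1-\lambda)a_{b_2},\qquad0<\lambda<1 .
\]
Each cell $c$ has a rational point $\xi_c\in\Pi$ such that
\begin{equation}\label{e:cell}
a_b\T\xi_c=1\ \text{ for } b\in c,\qquad |a_b\T\xi_c|<1\ \text{ for the other buses of its agent}.
\end{equation}
The \emph{level} of an agent $X$ on one of its buses $b$ is $(a_b\T P_Xa_b)^{1/2}-1$.
\end{definition}

\begin{lemma}\label{l:ops}
SCI updates of $X$ achieve the following operations, up to an arbitrarily small excess in the resulting level.
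\begin{itemize}
\item \emph{Copy.} If a neighbor on $b$ has level at most $s$ on $b$, then $X$ obtains level at most $s$ on $b$.
\item \emph{Combine.} Suppose that $X$ has level at most $s_1$ on the input $b_1$ of one of its gates, and that a neighbor on $b_2$ has level at most $s_2$ on $b_2$. Then $X$ obtains level at most $\lambda s_1+(1-\lambda)s_2$ on $b_3$.
\end{itemize}
\end{lemma}
\begin{proof}
The level of $X$ on $b$ is at most $s>-1$ if and only if $P_X^{-1}\succeq a_ba_b\T/(1+s)^2$. Fix $\theta\in(0,1)$ and a helper of level $s$ on $b$. Applying \eqref{e:sci} $N$ times with $(1-\omega)^N=1-\theta$ gives the inverse bound
\begin{equation}\label{e:repeat}
(1-\theta)P_X^{-1}+\theta\frac{a_ba_b\T}{(1+s)^2+\omega\sigma_m^2\|a_b\|^2},
\end{equation}
and $\omega\to0$ as $N\to\infty$. To copy, take $\theta$ close to $1$. To combine, put $s_3=\lambda s_1+(1-\lambda)s_2$, $f_i=a_{b_i}/(1+s_i)$ and $\theta=(1-\lambda)(1+s_2)/(1+s_3)$. Then $f_3=(1-\theta)f_1+\theta f_2$, so $f_3f_3\T\preceq(1-\theta)f_1f_1\T+\theta f_2f_2\T$ by convexity of the square.
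\end{proof}

Each operation may erase everything else that $X$ knew. To prove that some erasure is unavoidable, we use initial bounds of two kinds. A \emph{blank} agent has a fixed rational bound with $\xi_c\T P_X^{-1}\xi_c\le1/2$ for all its cells. Any other agent has one latch $c=\{b\}$ \emph{loaded} with a number $x$, which means that
\begin{equation}\label{e:load}
P_X^{-1}=\frac{a_ba_b\T}{(1+x)^2}+\eta\Big(I-\frac{\xi_c\xi_c\T}{\|\xi_c\|^2}\Big).
\end{equation}
Its level on $b$ is then $x$, and $(1+x)\xi_c$ lies on the boundary of its ellipsoid.

Choose small closed discs $D_c\subset\Pi$ centered at the points $\xi_c$, then a small rational $\kappa\in(0,1/2)$, and then a small rational $\eta>0$. By \eqref{e:cell} and continuity, we can ensure the following for all loaded numbers in $[-\kappa,\kappa]$.
\begin{itemize}
\item[(a)] For $\xi\in D_c$, we have $a_b\T\xi>0$ if $b\in c$, and $|a_b\T\xi|<1-\kappa$ for the other buses of the agent.
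\item[(b)] Let $c\ne c'$ be cells of one agent, $\xi\in D_c$ and $\xi'\in D_{c'}$. Then $(a_b\T\xi)^2+(a_b\T\xi')^2<2(1-\kappa)^2$ for each bus $b$ of the agent. Moreover, the initial bound satisfies
\begin{equation}\label{e:excl}
\xi\T P_X^{-1}\xi+{\xi'}\T P_X^{-1}\xi'\le2 .
\end{equation}
\item[(c)] The initial ellipsoid contains $D_c$, unless $c$ is a loaded latch.
\item[(d)] For a latch, $D_c$ contains $(1+y)\xi_c$ whenever $|y|\le2\kappa$. For a gate, it contains the point defined by $a_{b_i}\T\xi=1+y_i$, $i=1,2$, whenever $|y_1|,|y_2|\le3\kappa/\min(\lambda,1-\lambda)$.
\end{itemize}

During a schedule, a cell $c$ is \emph{active} when the current ellipsoid of its agent does not contain $D_c$. For the analysis, we attach to each $b\in c$ a \emph{record} $\rho_c(b)$. It starts at $x$ in a latch loaded with $x$, and at $\kappa$ otherwise. When the agent is updated through $b\in c$ by a helper of level $s$, the record $\rho_c(b)$ becomes $\min(\rho_c(b),s)$. After that, all records of inactive cells are reset to $\kappa$. Thus a cell with a record below $\kappa$ is always active.

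The \emph{value} of a gate is $v_c=\lambda\rho_c(b_1)+(1-\lambda)\rho_c(b_2)$. The \emph{offer} of a cell on $b$ is $\min(\rho_c(b),v_c)$ if $b$ is its output, and $\rho_c(b)$ otherwise.

\begin{lemma}\label{l:records}
Assume that all loaded numbers lie in $[-\delta,\delta]$, with $\delta\le\kappa$. Throughout any schedule:
\begin{itemize}
\item[(i)] all levels and records are at least $-\delta$;
\item[(ii)] each agent has at most one active cell;
\item[(iii)] the level of an agent on a bus is at least the offer of its cell on that bus.
\end{itemize}
\end{lemma}
\begin{proof}
For a helper of level $s$ on $b$, the strip of Lemma~\ref{l:ci} is $|a_b\T\xi|\le1+s$.

(i) The points $(1-\delta)\xi_c$ lie in the initial ellipsoids of their agents. As long as they do, all levels are at least $-\delta$. By \eqref{e:cell} these points then lie in every strip used by their agent, so they remain in the ellipsoids.

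(ii) By Lemma~\ref{l:ci}, (i) and (b), every update preserves \eqref{e:excl}. Two active cells would violate it.

(iii) Let $K_c$ be the set of $\xi\in D_c$ such that $a_b\T\xi\le1+\rho_c(b)$ for all $b\in c$. For a latch, keep only the multiples of $\xi_c$. We claim that the ellipsoid always contains $K_c$. This holds initially, and whenever $c$ is inactive. If $c$ is active after an update of its agent, its records have not increased, so the new $K_c$ lies in the old ellipsoid. It also lies in the strip, by (a), (i) and the definition of the records. Lemma~\ref{l:ci} proves the claim.

It remains to find, for each offer $o$ on a bus $b$, a point of $K_c$ with $a_b\T\xi=1+o$. For a latch, take $(1+o)\xi_c$. For a gate, use the coordinates of (d), in which $a_{b_3}\T\xi=1+\lambda y_1+(1-\lambda)y_2$. For the output, take $y_i=\rho_c(b_i)-(v_c-o)$. For $b_1$, take $y_1=\rho_c(b_1)$ and $y_2=-2\kappa/(1-\lambda)$, so that $y_2$ and $\lambda y_1+(1-\lambda)y_2$ are both at most $-\kappa$. The case of $b_2$ is symmetric.
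\end{proof}

\section{Usefulness of a schedule}\label{s:useful}

\subsection{An undecidable matrix problem}

We use the following form of Post's correspondence problem. There are fixed pairs $(\phi_i,\psi_i)$, $1\le i\le p$, of words over $\{1,2\}$ for which it is undecidable, given a starting pair $(\phi_0,\psi_0)$, whether
\[
\phi_0\phi_{i_1}\cdots\phi_{i_\ell}=\psi_0\psi_{i_1}\cdots\psi_{i_\ell}
\]
for some $\ell\ge0$ and $i_1,\dots,i_\ell\in\{1,\dots,p\}$. This is the textbook reduction \cite[Chap.~8]{hu} applied to a universal Turing machine. One can take $p=6$, see \cite{hhh} and \cite[Section 2.10]{rote}. The next lemma is a bidiagonal variant of the encoding used in \cite{blon,rote}.

\begin{lemma}\label{l:pcp}
Let $d=21$. There are fixed rational lower bidiagonal $d\times d$ matrices $M_1,\dots,M_p$, with entries in $[0,1/8)$ and positive diagonals, for which the following is undecidable: given $x\in\mathbb Q^d$, is $\mathbf 1\T M_{i_\ell}\cdots M_{i_1}x<0$ for some word $i_1\cdots i_\ell$, possibly empty?
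\end{lemma}
\begin{proof}
Let $U$ and $V$ be the two concatenations read as integers in base $3$. The concatenations are equal if and only if $U=V$. Appending a pair maps each variable $F\in\{U,V\}$ to $\pi_FF+\gamma_F$, where $\pi_F>0$ and $\gamma_F\ge0$ depend only on the pair. For each of the four ordered pairs of variables $(F,G)$, start from $S_{FG}=0$ and $T_{FG}=FG$, and update
\[
S_{FG}\leftarrow\pi_F\pi_GS_{FG}+\pi_F\gamma_GF,\qquad T_{FG}\leftarrow\pi_F\pi_GT_{FG}+\gamma_F\gamma_G .
\]
By induction, $FG=S_{FG}+S_{GF}+T_{FG}$. Let $\epsilon_{UU}=\epsilon_{VV}=1$ and $\epsilon_{UV}=\epsilon_{VU}=-1$. Stack the four triples $2\epsilon_{FG}(1,F,S_{FG})$, the four pairs $\epsilon_{FG}(1,T_{FG})$ and the constant $-1/2$. Appending a pair multiplies this vector by a nonnegative lower bidiagonal matrix with positive diagonal. The coordinates sum to $(U-V)^2-1/2$, which is negative exactly when $U=V$. Scaling the matrices by a positive constant preserves this sign.
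\end{proof}

We call $x$ \emph{solvable} if such a word exists. Scaling $x$ by a positive constant does not affect solvability.

\subsection{Construction of the network}

The circuit has four parts. The data part multiplies by the matrices $M_i$. The locks restrict which cells can be active together. The slider, which the data cannot overtake, forces all coordinates to use the same word. The checks cancel the result if a lock or the slider has been lost.

A gate \emph{reads} its inputs and \emph{writes} its output. A \emph{scaler} of gain $\lambda$ is a gate whose input $b_2$ is a private link to an extra agent, its \emph{source}. The only cell of a source is a latch loaded with $0$. An \emph{adder} is a gate with $\lambda=1/2$. Let $q=4d+4$.

\medbreak
\emph{Data part.} Each cell of this part has its own agent and an integer label, its \emph{height}. Sources are not counted as data cells, nor their links as data buses. On each bus, every writer is linked to every reader.

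There are $d$ tracks. Track $j$ starts at a \emph{rest bus} $R_j$. One writer of $R_j$ is a latch of height $4j$ loaded with $x_j$. For $0<\alpha<1/8$ and $0\le\beta<1/8$, the \emph{step} $(j,\alpha,\beta)$ consists of five gates:
\begin{itemize}
\item a scaler of gain $8\beta$ and height $4j-3$, reading the current bus of track $j-1$;
\item a scaler of gain $8\alpha$ and height $4j-1$, reading the current bus of track $j$;
\item an adder of height $4j-2$, reading the outputs of these two scalers;
\item two scalers of gain $1/2$ and heights $4j-1$ and $4j$, in series after the adder.
\end{itemize}
If $\beta=0$, the first scaler is omitted and the adder is replaced by a scaler of gain $1/2$. The last output becomes the current bus of track $j$. The step computes $x_j\leftarrow\alpha x_j+\beta x_{j-1}$.

There are $p+1$ \emph{blocks}, each starting from the rest buses. Block $i\ge1$ begins with the steps $(j,(M_i)_{jj},(M_i)_{j,j-1})$ for $j=d,\dots,1$, where $(M_i)_{1,0}=0$. Each track $j$ then continues with an \emph{excursion}: a series of scalers of gain $1/2$ and heights
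\[
4j+1,\ 4j+2,\ \dots,\ 4j+3qi,\ \dots,\ 4j+1,\ 4j,
\]
the last of which writes $R_j$. Block $i$ thus multiplies by $\Lambda_i=2^{-6qi}M_i$. Block $0$ consists of the steps $(j,16^{1-j},1/16)$ for $j=2,\dots,d$. It computes $16^{1-d}$ times the sum of the coordinates on its last output, the \emph{result bus}.

The heights of linked data cells differ by $1$, and all writers of a bus have the same height.

\medbreak
\emph{Slider.} The slider is one bus, whose links form a path of latches of heights $0,1,\dots,3qp$. Each latch has its own agent, and the latch of height $0$ is loaded with $0$.

\medbreak
\emph{Locks.} The data cells and slider cells, and their agents, are called \emph{members}. They form $q$ \emph{classes} according to their heights modulo $q$. For each class, add an agent called the \emph{hub}, and join each member to the hub by a path of two links through a new agent, an \emph{elbow}. Each link of this tree is a separate bus, called a \emph{lock}, with a latch at both ends. A class has at most one loaded member cell. Root the tree at that member if it exists, and at the hub otherwise. Load each lock with $0$ at the end farther from the root. The locks and the slider are the \emph{token buses}.

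\medbreak
\emph{Checks.} Take the slider latch of height $1$ and, for each lock, the latch nearer to the root. Enlarge each of them into an adder, called a \emph{check}, by giving it a new second input and a new output. List the checks with the slider first, and then the locks by increasing distance from their roots. Connect the result bus to the first check, and each check to the next, through two scalers of gain $1/2$ on new agents, called \emph{relays}. The output of the last check, whose vector we denote by $a$, is linked to $A$. The only cell of $A$ is a latch with $\xi_c=a/\|a\|^2$, and
\[
P_A=\frac{n}{\|a\|^2}\,I .
\]
Since $n\ge2$, the agent $A$ is blank. No agent has two loaded latches, and all agents without one are taken blank.

\begin{lemma}\label{l:geometry}
This construction is realized by a circuit that does not depend on $x$.
\end{lemma}
\begin{proof}
Each bus will lie on a line, and all choices are rational. In the data part, no bus meets two adders, and two gates share at most one bus. For each adder, choose a point and three lines through it, the output slope being the mean of two distinct input slopes. Choose one more nonvertical line for each remaining data bus. Making these choices in turn, we can avoid parallel lines and any further triple intersection. Place each scaler at the intersection of its input and output lines, and each rest latch on its line. Place the slider on a horizontal line. A bus of slope $g$ receives the vector $(1,g)$. The source bus of a scaler receives $(a_{b_3}-\lambda a_{b_1})/(1-\lambda)$, which has the same form, and the source is placed in that direction. All these cells use $\xi_c=(1,0)$.

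Let $L$ exceed the absolute values of all these slopes. Place each hub off the vertical lines through the members. Place each elbow on the vertical line through its member, so that the directions from the hub to its elbows are pairwise nonparallel rational unit vectors. A lock of unit direction $e$ receives the vector $Le$, and its latches use $\xi_c=e/L$. Condition \eqref{e:cell} holds at members by the choice of $L$, and at elbows and hubs because their locks are not parallel.

To enlarge a latch $\{b\}$ into a check, take a small nonzero $f\in\Pi$ orthogonal to $\xi_c$. Give the new input the vector $a_b+2f$ and the output the vector $a_b+f$, on lines through the agent. The strict inequalities in \eqref{e:cell} persist. To connect two consecutive lines of the chain of checks, draw a third line crossing both, and place the two relays at the crossings. Their sources are placed as before. Relays and sources have one cell, so \eqref{e:cell} has a solution for them. Finally, place $A$ on the last line. At each choice, keeping the agents distinct excludes only finitely many points, lines or directions.
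\end{proof}

Fix this circuit and its constants $\kappa$ and $\eta$. Let $\mu$ be the product of $\min(\lambda,1-\lambda)$ over all gates, and let $\delta=\mu\kappa/2$. Scale the input $x$ so that $|x_j|\le\delta$ for all $j$. For a word $W=i_1\cdots i_\ell$, put
\[
x(W)=\Lambda_{i_\ell}\cdots\Lambda_{i_1}x .
\]
Then $|x_j(W)|\le\delta$, and $x$ is solvable if and only if $\mathbf 1\T x(W)<0$ for some $W$.

\subsection{Case of a solvable input}

\begin{lemma}\label{l:yes}
If $x$ is solvable, there is a pertinent schedule for $A$ made of SCI updates.
\end{lemma}
\begin{proof}
We describe a finite sequence of exact copies and combinations. By continuity, Lemma~\ref{l:ops} follows it with any desired accuracy.

In each tree, one agent is \emph{vacant}, and every other agent holds level $0$ on the lock leading towards it. Initially the root is vacant. The vacancy moves to a neighbor when the vacant agent copies their common lock. Any member can therefore be made vacant and used, at the price of erasing the number held by the previously used member of its class. A gate is evaluated by copying one input and combining it with the other.

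Let $\mathbf 1\T x(W)<0$. Run the blocks named by $W$, and then block $0$. Between blocks, track $j$ is held in class $4j$ and the slider in class $0$. A step on track $j$ uses the free classes $4j-3$, $4j-2$ and $4j-1$, and finally overwrites the old number of track $j$. During an excursion, move the $d$ tracks and the slider in turn, one height at a time. They start each round four classes apart, so no needed number is erased. The result bus then has a negative level.

Pass this level through the first two relays, the slider check and the next two relays. Return all vacancies to the roots, and run the rest of the chain in order. Each check copies its lock from the end farther from the root. That end still holds the lock, since its own checks come later. Every relay and every check halves the level, so the neighbor $B$ of $A$ reaches a level $s<0$. Then $\sigma_B^2=(1+s)^2/\|a\|^2<\sigma_A^2/n$. Since $r_A=1/n$, the test \eqref{e:test} provides a last SCI update that reduces $J(P_A)$.
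\end{proof}

\subsection{Case of an unsolvable input}

Fix an unsolvable $x$ and an arbitrary schedule. Time $t$ refers to the state after $t$ updates. By Lemma~\ref{l:records}(iii), a record that drops at time $t$ is at least the offer of the helper on the same bus at time $t-1$. Induction on time gives the following property.
\begin{itemize}
\item[$(*)$] Suppose that no latch on $b$ is loaded with a negative number, and that the gates writing $b$ have nonnegative values up to time $t$. Then all records and offers on $b$ are nonnegative up to time $t$.
\end{itemize}
In particular, records on source buses and token buses are always nonnegative.

A token bus is \emph{alive} if one of its records is below $\kappa$. If it is not, all its offers equal $\kappa$, so it is never alive again. Let $T\ge0$ be the last time at which all token buses are alive.

\begin{lemma}\label{l:result}
Up to time $T$, the gate writing the result bus has a nonnegative value.
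\end{lemma}
\begin{proof}
All times in this proof are at most $T$.

\emph{Step 1: exclusion.} Each lock belongs to an active cell, and a tree has one more agent than it has locks. By Lemma~\ref{l:records}(ii), each class has at most one active member cell.

\emph{Step 2: the data cannot pass the slider.} A record below $\kappa$ can be traced backwards in time. Stay in its cell while it is unchanged. If it dropped at time $t$, move to the helper's cell at time $t-1$. If the helper's offer is a record, continue with that record. Otherwise the offer is the value of a gate writing the bus, and we stop. A trace that reaches time $0$ ends in a loaded latch. The traced number never increases, so the cell occupied at each time is active.

Trace one slider record from time $T$ to time $0$, and let $k(t)$ be the height occupied at time $t$. Then $k(0)=0$. Let $h(t)$ be the height along a trace on a data bus other than the result bus. By Step 1, $h(t)-k(t)$ is never a multiple of $q$. It changes by at most $1$ per time step, because a trace moves between times $t-1$ and $t$ only if the agent it occupies at time $t$ is the one updated. Therefore the condition
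\begin{equation}\label{e:aligned}
0<h(t)-k(t)<q
\end{equation}
holds along the whole trace or nowhere on it. Call a data cell \emph{aligned} at time $t$ if its height satisfies \eqref{e:aligned}. The rest latches are aligned at time $0$.

An \emph{evaluation} is a data gate together with a time at which its value is below $\kappa$. Each of its records on a data input either equals $\kappa$ or is traced to a \emph{parent}. The parent is an earlier evaluation or a rest latch at time $0$, and its value or loaded number is at most the record. An evaluation is aligned if and only if any given parent is. Hence, by induction on time, an evaluation that is not aligned has a nonnegative value.

\emph{Step 3: the slider determines the word.} Call $t$ \emph{low} if $k(t)<q$. For a low $t$, cut $[0,t]$ at all low times. Each piece on which $k$ reaches $2q$ contributes one letter, the integer nearest to $(\max k)/(3q)$, with ties rounded down. These letters, in order, form a word $W(t)$ over $\{1,\dots,p\}$.

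Consider an aligned evaluation at time $t$ of a gate of block $i$ that writes $R_j$ or the result bus. Follow successive parents through the block, and suppose that they lead to a writer of a rest bus at time $t'$. We claim that $t'$ and $t$ are low, and that
\begin{equation}\label{e:word}
W(t)=W(t')\,i\quad\text{if }i\ge1,\qquad W(t)=W(t')\quad\text{if }i=0 .
\end{equation}
Read forwards in time, the traces visit in order the buses of a directed path through the block. At the time of an evaluation, count the trace as being on the output bus. Let $H$ be the height of the writers of the current bus. Since $|h-H|\le1$, condition \eqref{e:aligned} gives $H-q\le k\le H$.

If $i=0$, then $H\le4d<q$ throughout, so all times are low. If $i\ge1$, then $H$ first stays at most $4d$, then climbs to $4j+3qi$, and then descends to $4j$. So $t'$ and $t$ are low, and the times with $H\ge2q$ form one interval. This interval contains every time with $k\ge2q$, and no low time. The maximum of $k$ on it differs from $3qi$ by less than $q$. Exactly one letter is therefore added, and it is $i$.

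\emph{Step 4: the values.} We prove by induction on $t$ that an aligned evaluation writing $R_j$ at time $t$ has value at least $x_j(W(t))$. Such a time is low by \eqref{e:aligned}. Expand the value through the parents within its block $i$. This bounds it below by a convex combination, with weights at least $\mu$, of three kinds of terms: records on source buses, data records equal to $\kappa$, and parents that write rest buses. All terms are at least $-\delta$.

If a term of the second kind occurs, the value is at least $\mu\kappa-\delta=\delta\ge x_j(W(t))$. Otherwise, every path from a rest bus through the block to the gate appears in the expansion. By \eqref{e:word}, all the corresponding parents have the same word $W'$, with $W(t)=W'i$. A parent writing $R_l$ contributes at least $x_l(W')$, by induction or because $W(0)$ is empty. Source records are nonnegative. The value is thus at least $(\Lambda_ix(W'))_j=x_j(W(t))$.

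The same expansion in block $0$ shows that an aligned evaluation writing the result bus has value at least $\min\{\delta,\,16^{1-d}\,\mathbf 1\T x(W(t))\}$. This is nonnegative because $x$ is unsolvable.
\end{proof}

\begin{lemma}\label{l:no}
If $x$ is unsolvable, no schedule is pertinent for $A$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:result}, and then $(*)$ to each bus of the chain in turn. All relays and checks have nonnegative values up to time $T$. If the schedule continues after $T$, some token bus is not alive at any later time. The value of its check is then at least $(\kappa-\delta)/2>0$, so this value is nonnegative at all times. Applying $(*)$ from that check onwards gives the same for the rest of the chain. In both cases, Lemma~\ref{l:records}(iii) shows that the neighbor of $A$ always has a nonnegative level on the last bus.

By Lemma~\ref{l:ci}, each update of $A$ satisfies $P_F^{-1}\preceq(1-\omega)P_A^{-1}+\omega aa\T$. It therefore preserves the inequality $\tr P_A^{-1}\le\|a\|^2$, which holds initially. The inequalities between the harmonic, geometric and arithmetic means give $\tr P_A\ge n^2/\|a\|^2$ and $\det P_A\ge(n/\|a\|^2)^n$. These are the initial costs.
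\end{proof}

The input $x$ enters only through the bounds \eqref{e:load} of the $d$ rest latches, which are rational and computable from it. Lemmas~\ref{l:pcp}, \ref{l:yes} and~\ref{l:no} thus prove the main result.

\begin{theorem}\label{t:main}
For every $n\ge2$, there is a fixed network with a fixed agent $A$ for which Problem~\ref{p:main} is undecidable, even when the initial bounds of all but $21$ agents are fixed. This holds for the trace and for the determinant, for every $\sigma_m^2\ge0$, and whether all updates or only SCI updates are allowed.
\end{theorem}

\begin{corollary}
In this network, let $\sigma_m^2$ be rational. Among inputs that admit a pertinent schedule, the length of the shortest one is not bounded by any computable function of the size of the input.
\end{corollary}
\begin{proof}
The existence of a pertinent schedule of a given length is a first-order sentence over the reals with rational coefficients. It is decidable by the Tarski--Seidenberg theorem. A computable bound on the length would therefore decide Problem~\ref{p:main}.
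\end{proof}

In the plane, the helpers need not suffer any lasting loss.

\begin{corollary}\label{c:pareto}
For $n=2$, Theorem~\ref{t:main} remains true if the schedule must also leave every agent with a cost no larger than its initial cost.
\end{corollary}
\begin{proof}
Call an agent \emph{bounded} if $P_X\preceq CI$, with $C$ depending only on the geometry of the circuit. After the schedule of Lemma~\ref{l:yes}, the last operation of each relay, root, hub and elbow was a combination of two independent directions. These agents are bounded by \eqref{e:repeat}. Every other member holds its vertical lock. It becomes bounded by applying \eqref{e:repeat} with $\theta=1/2$ to a bounded neighbor on a data or slider link. Such links connect every member to a root, so all members can be made bounded. Choose the blank bounds other than $P_A$ large enough, and $\eta$ small enough. All these agents then end with a smaller cost than they had initially, and the sources are never updated. Lemma~\ref{l:no} is unaffected.
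\end{proof}

\subsection{Case of agents that keep their past estimators}

Now let each agent keep every estimator it has held, and use any of them in later updates, its own or those of its neighbors. A schedule is then pertinent if $A$ obtains an estimator of smaller cost than its initial one.

Let $P_X$ denote the initial bounds. Given numbers $\sigma_e\ge0$ indexed by the links, put
\[
C_X(\sigma)=\{\xi\in\mathcal E_{P_X}\mid |u_e\T\xi|\le\sigma_e\text{ for all links $e$ at $X$}\}.
\]
Call $\sigma$ \emph{feasible} if, for each agent $X$ and each link $e$ at $X$, some $\xi_{X,e}\in C_X(\sigma)$ satisfies $u_e\T\xi_{X,e}=\sigma_e$. Maximizing $\sum_e\sigma_e$ over feasible vectors is a second-order cone program in the $\sigma_e$ and $\xi_{X,e}$. The feasible set is compact, closed under componentwise maximum, and contains the small constant vectors. The maximizer $\sigma^*$ is therefore its greatest element, and is positive.

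\begin{theorem}\label{t:archive}
If the agents keep their past estimators, there is a pertinent schedule for $A$ if and only if some link $e$ at $A$ passes the test \eqref{e:test} with $\sigma_B$ replaced by $\sigma_e^*$.
\end{theorem}
\begin{proof}
Let $\tau_e$ be the infimum, over all schedules, of the standard deviations along $e$ given by the bounds of its two ends. By Lemma~\ref{l:ci} and induction, every ellipsoid of $X$ contains $C_X(\sigma^*)$. Hence $\tau\ge\sigma^*$.

Both ends of $e$ can approach $\tau_e$, by copying. Schedules can now be concatenated without loss. By \eqref{e:repeat}, the inverse bound of $X$ can thus approach any convex combination of $P_X^{-1}$ and the matrices $u_fu_f\T/\tau_f^2$, for the links $f$ at $X$. By Lagrange duality, with $\xi=0$ as a strictly feasible point, the infimum of the resulting standard deviations along $e$ is the maximum of $u_e\T\xi$ over $C_X(\tau)$. This maximum is therefore at least $\tau_e$. So $\tau$ is feasible, and $\tau=\sigma^*$.

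Sufficiency follows because \eqref{e:test} is a strict inequality. Conversely, by Lemma~\ref{l:ci}, every inverse bound of $A$ is dominated by a convex combination of $P_A^{-1}$ and the matrices $u_eu_e\T/(\sigma_e^*)^2$. The functions $Y\mapsto\tr Y^{-1}$ and $Y\mapsto-\log\det Y$ are convex and decreasing. An improvement thus requires a negative derivative at $P_A^{-1}$ in the direction of one of these matrices. This condition is \eqref{e:test}.
\end{proof}

\section{Discussion}\label{s:discussion}

The test \eqref{e:test} is a polynomial inequality in the initial bounds. By Theorem~\ref{t:main}, no finite Boolean combination of polynomial inequalities with rational coefficients plays the same role for schedules, even in one known network. Consistent linear filters other than SCI do not change this, and neither do perfect sensors.

Theorem~\ref{t:archive} shows where the difficulty comes from. To be as precise as possible along one link, an agent must give up precision along others. If it stores one estimator, this choice erases information, and the order of the measurements matters. If it keeps its past estimators, nothing is erased. The condition $n\ge2$ is also necessary. For $n=1$, Lemma~\ref{l:ci} and \eqref{e:repeat} show that $A$ can be improved exactly when its connected component contains an agent with a smaller bound.

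Theorem~\ref{t:main} is a worst-case statement about an exact criterion. The network is large, and its links are prescribed rather than determined by a sensing radius. The improvement obtained in Lemma~\ref{l:yes} can be arbitrarily small, so the theorem does not exclude approximating the best attainable cost.

\section{Concluding remarks}\label{s:end}

In the linearized model with one estimator per agent, the usefulness of one distance measurement has a closed form, while that of a sequence of measurements is undecidable. Two questions remain open. The first is whether the best attainable cost can be computed to any prescribed accuracy. The second is whether Problem~\ref{p:main} becomes decidable when every single update must be pertinent for the agent that performs it. Corollary~\ref{c:pareto} imposes this kind of requirement only on the final costs.

\end{document}
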